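# Robust error estimates without structural assumptions for bang-bang control of the stochastic heat equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Error estimates for bang-bang control problems usually assume a bound on the measure of the set where the adjoint state is small. We prove that additive noise enforces this bound. The setting is distributed, box-constrained tracking control of the linear stochastic heat equation on a bounded $C^2$ domain in dimension at most three. The noise may be arbitrarily weak. It must produce function-valued states, and the range of the noise operator must contain the domain of $(-\Delta)^{\gamma/2}$ for some $\gamma<1$. For every deterministic target, the set where the adjoint state is at most $\epsilon$ in modulus then has measure $O(\epsilon)$ up to logarithms, uniformly in the Tikhonov parameter. This order cannot be improved. For bounded targets and spatial discretizations satisfying standard maximum-norm estimates, we deduce that the controls converge in $L^1$ with order $h^2$, up to logarithms and uniformly in the Tikhonov parameter.

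**Keywords.** Bang-bang control, stochastic heat equation, measure condition, Tikhonov regularization, parameter-choice rule.

**AMS classification.** 49K45, 49M25, 60H15, 65M60

## 1 Introduction

This article deals with bang-bang control of a heat equation that is driven by noise. The task is to minimize

$$\mathcal J(u):=\frac12\,\mathbb E\int_0^T\|y(t)-z(t)\|_{L^2(G)}^2\,dt \tag{P}$$

over all adapted controls $u$, subject to

$$dy-\Delta y\,dt=\chi_\omega u\,dt+B\,dW,\qquad y|_{\partial G}=0,\qquad y(0)=0,\qquad u_a\le u\le u_b. \tag{1.1}$$

Here $W$ is a cylindrical Wiener process on a probability space $(\Omega,\mathcal F,\mathbb P)$, and $\omega\subset G$ is the control region. Controls are functions on $D:=\Omega\times(0,T)\times\omega$, which carries the product measure $\mu$. Adding $\frac\alpha2\|u\|_{L^2(D)}^2$ to the cost gives the problem $(\mathrm P_\alpha)$. Discretizing the state equation in space, but not the control [10], gives $(\mathrm P_{\alpha,h})$.

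Our starting point is the work of D. Wachsmuth [18], which treats such problems on an arbitrary finite measure space. It provides error estimates that remain valid as $\alpha\searrow0$, and it shows that $\alpha$ should be proportional to the discretization error. These results require the *measure condition*

$$\mu\{|p_0|\le\epsilon\}\le c\,\epsilon^\kappa\qquad\text{for all }\epsilon>0 \tag{1.2}$$

on the optimal adjoint state $p_0$. The same hypothesis underlies the regularization estimates in [16, 19] and the discretization estimates in [6, 17]. It concerns the unknown solution, and for deterministic equations it can fail completely: if $B=0$, $z=0$ and $u_a<0<u_b$, then $p_0=0$. Without (1.2), or a source condition in its place, these works give no convergence rate for the control.

In stochastic linear-quadratic control, error estimates are available when the control cost is positive, see [13] for the heat equation and [3] for constrained problems in finite dimensions. For finite-dimensional diffusions, bang-bang laws were found in [1, 8], and sparse controls were studied in [11]. We know of no result that verifies (1.2) for a stochastic partial differential equation.

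We prove that (1.2) always holds if the noise is nondegenerate in the sense of Assumption 2 below. For $n\le3$, bounded $C^2$ domains $G\subset\mathbb R^n$ and deterministic targets, Theorem 2.5 gives

$$\mu\{|p_\alpha|\le\epsilon\}\le c\,\epsilon\,(2+|\log\epsilon|)^N .$$

The constant depends neither on $\alpha\ge0$ nor on the target. Thus (1.2) holds for every $\kappa<1$. Away from $\partial G$ and from $t=T$ it holds with $\kappa=1$. For bounded targets and discretizations satisfying Assumption 3, we then obtain

$$\sup_{\alpha\ge0}\|u_\alpha-u_{\alpha,h}\|_{L^1(D)}\le c\,h^2(2+|\log h|)^M .$$

An estimate that has the full order in $h$ and is also robust in $\alpha$ was asked for in [18, Section 2]. For the present class of problems we obtain one, up to logarithms, with no hypothesis on the solution.

The adjoint state is the gradient of the value function along the optimal state. The Hessian of the value function is an explicit operator that gains two derivatives, plus a remainder that gains more because of the noise. Hence for each point $x$ there is a high-frequency direction along which $p(t,x)$ increases strictly, whatever the current state is. The noise moves the state in this direction, so $p(t,x)$ cannot concentrate near zero.

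This monotonicity (Lemma 2.3) is the main new ingredient. The mild form of the Bellman equation is taken from [2, 7], and the time-shifted Girsanov transformation from [12]. The passage from a measure condition to error estimates adapts arguments of [6, 17, 18].

### Notation

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $H:=L^2(G)$, and $(\cdot,\cdot)_D$ for the inner product of $L^2(D)$. We put $L_\epsilon:=2+|\log\epsilon|$. The letter $c$ denotes positive constants that may depend on $G$, $\omega$, $T$, $B$ and the bound $K$ below. From Section 3 on they may also depend on $\|z\|_{L^\infty}$ and on the constants in Assumption 3.

### 1.1 Assumptions and preliminary results

The next two assumptions are in force throughout.

**Assumption 1.** $G\subset\mathbb R^n$, $n\le3$, is a bounded $C^2$ domain, and $\omega\subset G$ has positive measure. The bounds $u_a<u_b$ are constants in $[-K,K]$. The target $z\in L^2(0,T;H)$ is deterministic.

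Let $A$ be the negative Dirichlet Laplacian, with eigenvalues $\lambda_j$ and orthonormal eigenfunctions $e_j$. Let $E(t):=e^{-tA}$.

**Assumption 2.** $B\in\mathcal L(H,L^q(G))$ for some $q\in[2,\infty)$ with $q>n$. There are $\gamma\in[0,1)$ and $R\in\mathcal L(\operatorname{dom}A^{\gamma/2},H)$ with $BR=I$.

By Sobolev embedding, an example is $B=\sigma A^{-\gamma/2}$ with any $\sigma>0$ and any $\gamma\in[0,1)$ such that $\gamma>n/2-1$. For $n=1$ this includes space-time white noise. We set

$$\beta:=\frac{1-\gamma}2,\qquad \vartheta:=\frac n{2q}<\frac12,\qquad N:=2+\frac1{4\beta}.$$

Let $k(t,x,x')$ be the kernel of $E(t)$, let $d(x):=\operatorname{dist}(x,\partial G)$, and let $\rho_t(x):=\min(1,d(x)/\sqrt t)$. The two-sided Dirichlet heat kernel bounds [14, 20] give, for $t$ in any bounded interval,

$$c^{-1}t^{-n/2}\rho_t(x)^2\le k(t,x,x)\le c\,t^{-n/2}\rho_t(x)^2,\qquad \|k(t,x,\cdot)\|_{L^1(G)}\le c\,\rho_t(x). \tag{1.3}$$

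Since $k(t,x,x)=\sum_je^{-t\lambda_j}e_j(x)^2$, it follows that

$$\sum_{\lambda_j\le\lambda}e_j(x)^2\le c\,\lambda^{n/2}\rho_{1/\lambda}(x)^2\qquad(\lambda\ge1). \tag{1.4}$$

As $n\le3$, a dyadic summation shows

$$\epsilon_J:=\sup_{x\in G}\Big(\sum_{j>J}\lambda_j^{-2}e_j(x)^2\Big)^{1/2}\to0\qquad(J\to\infty).$$

Moreover, $\|E(t)\|_{L^q\to L^\infty}\le c\,t^{-\vartheta}$. Hence the Gaussian process $w(t):=\int_0^tE(t-s)B\,dW(s)$ has uniformly bounded pointwise variance.

We use the augmented filtration $(\mathcal F_t)$ of $W$, and all processes are progressively measurable. Let $Y$ be the space of such processes in $L^2(\Omega\times(0,T);H)$. The state is $y=Su+w$, where $S\in\mathcal L(L^2(D),Y)$ and its adjoint are given by

$$(Su)(t)=\int_0^tE(t-s)\chi_\omega u(s)\,ds,\qquad (S^*f)(t)=\chi_\omega\,\mathbb E\Big[\int_t^TE(s-t)f(s)\,ds\,\Big|\,\mathcal F_t\Big].$$

### 1.2 Necessary optimality conditions

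It is convenient to allow a general control cost. Let $g:\mathbb R\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous, with domain in $[-K,K]$. We consider the minimization of

$$\frac12\|Su+w-z\|_Y^2+\int_Dg(u)\,d\mu. \tag{$\mathrm P_g$}$$

Since $S$ is injective, standard convex analysis gives the following result.

**Proposition 1.1.** *Problem $(\mathrm P_g)$ has a unique solution $u$. With $p:=S^*(Su+w-z)$, it is characterized by $-p\in\partial g(u)$ a.e. on $D$.*

For $g(v)=\frac\alpha2v^2$ on $[u_a,u_b]$ and $g=\infty$ elsewhere we recover $(\mathrm P_\alpha)$, and we write $u_\alpha$, $p_\alpha$. Denoting the set of admissible controls by $U_{ad}$, we have

$$(\alpha u_\alpha+p_\alpha)(\tilde u-u_\alpha)\ge0\quad\text{a.e. on }D\text{ for all }\tilde u\in U_{ad}. \tag{1.5}$$

## 2 The measure condition

We work with smooth finite-dimensional problems and prove estimates that do not depend on the dimension. In this section, $c$ is independent of $g$, $z$ and $J$.

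### 2.1 Finite-dimensional approximation

Let $\Pi$ be the orthogonal projection onto $H_J:=\operatorname{span}\{e_1,\dots,e_J\}$. Let $Q_r$ be the covariance operator of $Z_r:=\Pi w(r)$. It is the Gramian of the map $v\mapsto\int_0^rE(r-s)\Pi Bv(s)\,ds$. Therefore

$$\|Q_r^{-1/2}\eta\|\le\|Rv\|_{L^2(0,r;H)}\quad\text{whenever } v\in L^2(0,r;H_J)\text{ and }\int_0^rE(r-s)v(s)\,ds=\eta .$$

We apply this with $v(s)=\frac2r\chi_{(r/2,r)}(s)E(s)\eta$ and with $v(s)=(\eta+sA\eta)/r$. For $\eta\in H_J$ and $0<r\le T$ this gives

$$\|Q_r^{-1/2}E(r)\eta\|\le c\,\Gamma(r,\eta),\qquad \Gamma(r,\eta):=r^{-1/2}\|A^{\gamma/2}E(r/2)\eta\|\le c\,r^{\beta-1}\|\eta\|, \tag{2.1}$$

$$\|Q_r^{-1/2}\eta\|\le c\,r^{-1/2}\|A^{1+\gamma/2}\eta\|. \tag{2.2}$$

The function $\varphi(s):=\min_v(sv+g(v))$ is concave and $K$-Lipschitz. By Proposition 1.1, $u$ is a supergradient of $\varphi$ at $p$. Let $\varphi_J$ be the convolution of $\varphi$ with a mollifier supported in $[-1/J,1/J]$, and put

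$$\mathcal H(\eta):=\int_\omega\varphi_J(\eta(x))\,dx,\qquad \eta\in H_J.$$

Choose $z_J\in C([0,T];H_J)$ with $z_J\to z$ in $L^2(0,T;H)$. We define $V=V^0+V^1$ on $[0,T]\times H_J$ by

$$V^0(t,\xi):=\frac12\int_t^T\mathbb E\,\|E(s-t)\xi+Z_{s-t}-z_J(s)\|^2\,ds,$$

$$V^1(t,\xi)=\int_t^T\mathbb E\,\mathcal H\big(\nabla V(s,E(s-t)\xi+Z_{s-t})\big)\,ds. \tag{2.3}$$

Equation (2.3) is solved by the usual Picard iteration for $\nabla V^1$. Indeed, all derivatives of $\mathcal H$ of positive order are bounded, and by (2.1) one derivative can be put on the Gaussian density at an integrable cost. The solution $V$ is smooth in $\xi$, and its derivatives of order at least two are bounded for fixed $J$. It is a classical solution of

$$\partial_tV+\tfrac12\operatorname{tr}(\Pi BB^*\Pi\,\nabla^2V)-(A\xi,\nabla V)+\mathcal H(\nabla V)+\tfrac12\|\xi-z_J\|^2=0,\qquad V(T,\cdot)=0. \tag{2.4}$$

Define $y_J$, $p_J$, $u_J$ by the closed-loop system, which has Lipschitz coefficients,

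$$dy_J+Ay_J\,dt=\Pi\chi_\omega u_J\,dt+\Pi B\,dW,\quad y_J(0)=0,\qquad p_J:=\nabla V(t,y_J),\qquad u_J:=\varphi_J'(p_J).$$

Then $|u_J|\le K$ and $y_J=\Pi(Su_J+w)$. Differentiating (2.4) in $\xi$ and applying Itô's formula, we find

$$dp_J=(Ap_J-y_J+z_J)\,dt+\nabla^2V(t,y_J)\,\Pi B\,dW,\qquad p_J(T)=0. \tag{2.5}$$

Hence $p_J(t)=\mathbb E[\int_t^TE(s-t)(y_J-z_J)(s)\,ds\,|\,\mathcal F_t]$.

**Lemma 2.1.** *We have $p_J\to p$ in $L^2(D)$.*

*Proof.* On $D$ we have $p_J-p=S^*S(u_J-u)+r_J$, where

$$r_J:=S^*\big((\Pi-I)(Su_J+w)+z-z_J\big).$$

Since $S^*(I-\Pi)$ has norm at most $1/\lambda_{J+1}$, we have $r_J\to0$ in $L^2(D)$. Concavity of $\varphi$ gives $(\varphi'(p_J-\theta)-u)(p_J-\theta-p)\le0$ for almost all $\theta$. Averaging with the mollifier yields $(u_J-u)(p_J-p)\le2K/J$. Thus

$$\|S(u_J-u)\|_Y^2=(u_J-u,\,p_J-p-r_J)_D\le c\,\big(J^{-1}+\|r_J\|_{L^2(D)}\big)\to0,$$

and the claim follows. $\square$

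### 2.2 Estimates of the Hessian

The Hessian of $V^0$ is explicit:

$$\nabla^2V^0(t,\xi)=\Lambda(T-t),\qquad \Lambda(s):=\int_0^sE(2r)\,dr.$$

The next lemma controls the remainder.

**Lemma 2.2.** *Let $t\in[0,T)$ and $\psi,\eta\in H_J$. Let $\bar a$ be a nonincreasing function with*

$$\|\Lambda(T-t-r)E(r)\psi\|_{L^1(G)}\le\bar a(r)\qquad(0\le r\le T-t).$$

*Then for all $\xi\in H_J$*

$$|(\nabla^2V^1(t,\xi)\psi,\eta)|\le c\int_0^{T-t}\bar a(r)\,\Gamma(r,\eta)\,dr.$$

*Proof.* Since $|\varphi_J'|\le K$, the derivative of $\xi\mapsto\mathcal H(\nabla V(s,\xi))$ in a direction $\psi'$ is bounded by $K\|\nabla^2V(s,\xi)\psi'\|_{L^1(G)}$. We differentiate (2.3) at a time $t'$ twice. The first derivative is put on the integrand. The second is put on the Gaussian density, which produces the factor $(Q_{s-t'}^{-1}Z_{s-t'},E(s-t')\eta)$. By (2.1),

$$|(\nabla^2V^1(t',\xi)\psi',\eta)|\le c\int_{t'}^T\sup_{\xi'}\|\nabla^2V(s,\xi')E(s-t')\psi'\|_{L^1(G)}\,\Gamma(s-t',\eta)\,ds. \tag{2.6}$$

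Consider the bounded function $a(r):=\sup_\xi\|\nabla^2V(t+r,\xi)E(r)\psi\|_{L^1(G)}$. We use (2.6) with $t'=t+r$ and $\psi'=E(r)\psi$, and take the supremum over $\|\eta\|\le1$. Since $\|\cdot\|_{L^1(G)}\le c\|\cdot\|$, we obtain

$$a(r)\le\bar a(r)+c\int_r^{T-t}(r'-r)^{\beta-1}a(r')\,dr'.$$

Because $\beta>0$ and $\bar a$ is nonincreasing, the singular Gronwall lemma [9, Lemma 7.1.1] gives $a\le c\,\bar a$. Inserting this into (2.6) with $t'=t$ and $\psi'=\psi$ proves the claim. $\square$

We can now construct the monotone directions.

**Lemma 2.3.** *There are $c_0,c_1>0$, $J_0\in\mathbb N$ and unit vectors $\phi_x\in H_{J_0}$, $x\in G$, all independent of $g$, $z$ and $J$, with the following property. If*

$$J\ge J_0\quad\text{and}\quad (T-t)\,d(x)\ge c_1\epsilon_J, \tag{2.7}$$

*then*

$$\big(\nabla^2V(t,\xi)\phi_x\big)(x)\ge c_0\,(T-t)\,d(x)\qquad\text{for all }\xi\in H_J.$$

*Proof.* Let $\lambda\ge1$ be a frequency, to be fixed at the end. Until then, all constants are independent of $\lambda$. Put

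$$\tau:=1/\lambda,\qquad \rho:=\rho_\tau(x),\qquad \ell:=\min(T-t,\tau).$$

*Step 1: the direction.* Let $\theta\in(0,1)$ and $\Theta>1$. By (1.3),

$$k(\theta\tau,x,x)\ge c^{-1}\theta^{-n/2}\lambda^{n/2}\rho^2,$$

$$\sum_{\lambda_j>\Theta\lambda}e^{-\theta\tau\lambda_j}e_j(x)^2\le e^{-\theta\Theta/2}\,k(\theta\tau/2,x,x)\le c\,e^{-\theta\Theta/2}\theta^{-n/2-1}\lambda^{n/2}\rho^2.$$

We combine these bounds with (1.4), choosing first $\theta$ small and then $\Theta$ large. This gives a number $\Theta$, independent of $x$ and $\lambda$, such that

$$\nu^2:=\sum_{\lambda<\lambda_j\le\Theta\lambda}e_j(x)^2\ge\lambda^{n/2}\rho^2.$$

Define the unit vector

$$\phi:=\nu^{-1}\sum_{\lambda<\lambda_j\le\Theta\lambda}e_j(x)\,e_j,$$

and let $J$ be so large that $\lambda_J>\Theta\lambda$. For $\lambda_j\le\Theta\lambda$ we have $\int_0^{T-t}e^{-2r\lambda_j}dr\ge e^{-2\Theta}\ell$. Hence

$$(\Lambda(T-t)\phi)(x)\ge e^{-2\Theta}\,\ell\,\lambda^{n/4}\rho. \tag{2.8}$$

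On $H_J$, evaluation at $x$ is represented by $\delta_x:=\sum_{j\le J}e_j(x)e_j$. We split $\delta_x=\psi_1+\psi_2$ with $\psi_1:=E(\tau)\delta_x$.

*Step 2: the smooth part.* We have $\|\psi_1\|^2\le k(2\tau,x,x)\le c\,\lambda^{n/2}\rho^2$. Lemma 2.2 applies with $\psi=\phi$, $\eta=\psi_1$ and $\bar a(r)=c\,\ell e^{-\lambda r}$. Using (2.1), we get

$$|(\nabla^2V^1\phi,\psi_1)|\le c\,\ell\,\|\psi_1\|\int_0^\infty e^{-\lambda r}r^{\beta-1}dr\le c\,\lambda^{-\beta}\,\ell\,\lambda^{n/4}\rho. \tag{2.9}$$

*Step 3: the singular part.* Here we use the symmetry of the Hessian and apply Lemma 2.2 with $\psi=\psi_2$ and $\eta=\phi$. Write $k_b:=k(b,x,\cdot)$. For $r,s\in[0,T-t]$ we have $\Lambda(s)E(r)\psi_2=\Pi f$, where

$$f=\frac12\int_0^{2s}(k_{r+b}-k_{r+b+\tau})\,db=\frac12\int_0^{\tau}(k_{r+b}-k_{r+b+2s})\,db.$$

We use the shorter of the two integrals. Since $\min(2s,\tau)\le2\ell$, estimate (1.3) gives

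$$\|f\|_{L^1(G)}\le c\int_0^{2\ell}\rho_b(x)\,db\le c\,\ell\rho_\ell(x).$$

Also $|(f,e_j)|\le|e_j(x)|/\lambda_j$, so $\|f-\Pi f\|\le\epsilon_J$. Thus we may take the constant function $\bar a=c\,(\ell\rho_\ell(x)+\epsilon_J)$. Furthermore,

$$\int_0^{T-t}\Gamma(r,\phi)\,dr\le c\,\lambda^{\gamma/2}\int_0^{T-t}r^{-1/2}e^{-\lambda r/2}dr\le c\,\lambda^{\gamma/2}\ell^{1/2}.$$

Now $\ell^{1/2}\le\lambda^{-1/2}$ and $\ell^{1/2}\rho_\ell(x)=\min(\ell^{1/2},d(x))\le\lambda^{-1/2}\rho$. Therefore

$$|(\nabla^2V^1\psi_2,\phi)|\le c\,\lambda^{-\beta}(\ell\rho+\epsilon_J). \tag{2.10}$$

*Step 4.* Estimates (2.8)–(2.10) show

$$\big(\nabla^2V(t,\xi)\phi\big)(x)\ge(e^{-2\Theta}-c\,\lambda^{-\beta})\,\ell\,\lambda^{n/4}\rho-c\,\epsilon_J.$$

We fix $\lambda$ so large that the bracket is positive, and set $\phi_x:=\phi$. For this $\lambda$, the product $\ell\rho$ is at least a fixed multiple of $(T-t)\,d(x)$. The last term is absorbed under (2.7) if $c_1$ is large. $\square$

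### 2.3 Measure of the almost-inactive sets

If the state were Gaussian, Lemma 2.3 would immediately bound the density of $p_J(t,x)$. We reduce to this case by a change of measure on a short time interval.

**Lemma 2.4.** *Let $(t,x)\in(0,T)\times G$ satisfy (2.7). Then for all $\bar p\in\mathbb R$ and $\epsilon\in(0,1]$*

$$\mathbb P\big(|p_J(t,x)-\bar p|\le\epsilon\big)\le\frac{c\,\epsilon\,L_\epsilon^{1/(4\beta)}}{\sqrt t\,(T-t)\,d(x)}.$$

*Proof.* Put $L:=L_\epsilon$, $\tau:=\min(t,L^{-1/(2\beta)})$ and $f:=\Pi\chi_\omega u_J$. A substitution gives

$$\int_{t-\tau}^tE(t-r)f(r)\,dr=\int_{t-\tau/2}^tE(t-r)\,\Pi Bv(r)\,dr,\qquad v(r):=2R\,E(t-r)f(2r-t).$$

We extend $v$ by zero outside $(t-\tau/2,t)$. It is adapted, because $2r-t\le r$. Since $\|f\|\le c$, we have $\|v(r)\|\le c\,(t-r)^{-\gamma/2}$, and so almost surely

$$\int_0^T\|v\|^2dr\le c\,\tau^{2\beta}\le c/L .$$

By Girsanov's theorem [5], $\tilde W:=W+\int_0^\cdot v\,dr$ is a cylindrical Wiener process under a measure $\mathbb Q$ with

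$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\int_0^T(v,d\tilde W)-\frac12\int_0^T\|v\|^2dr\Big).$$

The bound on $v$ implies $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^L\le e^{cL}$. By Hölder's inequality, every event $F$ satisfies

$$\mathbb P(F)\le c\,\mathbb Q(F)^{1-1/L}. \tag{2.11}$$

By construction,

$$y_J(t)=E(\tau)y_J(t-\tau)+\int_{t-\tau}^tE(t-r)\,\Pi B\,d\tilde W(r).$$

Under $\mathbb Q$, the integral is a centered Gaussian vector with covariance $Q_\tau$, independent of $\mathcal F_{t-\tau}$. Hence $y_J(t)=y'+\zeta\phi_x$, where $\zeta$ is a real Gaussian variable with variance $\|Q_\tau^{-1/2}\phi_x\|^{-2}$ that is independent of $y'$. By (2.2) and $\phi_x\in H_{J_0}$, the density of $\zeta$ is at most $c\,\tau^{-1/2}$.

For fixed $y'$, Lemma 2.3 shows that $p_J(t,x)$ is a function of $\zeta$ with derivative at least $c_0(T-t)d(x)$. Therefore

$$\mathbb Q\big(|p_J(t,x)-\bar p|\le\epsilon\big)\le c\,\epsilon\,b,\qquad b:=\frac1{\sqrt\tau\,(T-t)\,d(x)}.$$

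We have $\epsilon^{-1/L}\le e$, and $b$ is bounded below by a positive constant. So (2.11) gives the same bound for $\mathbb P$. Finally, $\tau^{-1/2}\le c\,t^{-1/2}L^{1/(4\beta)}$. $\square$

The main result now follows.

**Theorem 2.5.** *Let Assumptions 1 and 2 hold, and let $p$ be the adjoint state of $(\mathrm P_g)$. Then for all $\bar p\in\mathbb R$ and $\epsilon>0$*

$$\mu\{|p-\bar p|\le\epsilon\}\le c\,\epsilon\,L_\epsilon^N, \tag{2.12}$$

$$\int_{\{|p-\bar p|\le\epsilon\}}(T-t)^2d(x)^2\,d\mu\le c\,\big(1+\|z\|_{L^2(0,T;H)}\big)\,\epsilon. \tag{2.13}$$

*The constant $c$ is independent of $g$, $z$, $\bar p$ and $\epsilon$.*

*Proof.* By Lemma 2.1 and Chebyshev's inequality, $\mu\{|p_J-p|>\epsilon\}\to0$. Up to replacing $\epsilon$ by $2\epsilon$, it therefore suffices to bound the corresponding quantities for $p_J$ as $J\to\infty$.

For (2.12) we may assume $\epsilon\le1$. The part of $D$ where $T-t<\epsilon$ or $d(x)<\epsilon$ has measure at most $c\,\epsilon$. On the rest, (2.7) holds for large $J$. We integrate the bound of Lemma 2.4 there and use

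$$\int_{\{t>0:\;T-t\ge\epsilon\}}\frac{dt}{\sqrt t\,(T-t)}\le c\,L_\epsilon,\qquad\int_{\{d\ge\epsilon\}}\frac{dx}{d(x)}\le c\,L_\epsilon .$$

This proves (2.12).

For (2.13), fix $x$ and let $X_t:=p_J(t,x)$. By (2.5), $X$ is an Itô process with $X_T=0$ and drift $b_t:=(Ap_J-y_J+z_J)(t,x)$. Since $BR\phi_x=\phi_x$, Lemma 2.3 shows that under (2.7)

$$\frac{d\langle X\rangle_t}{dt}=\|B^*\nabla^2V\delta_x\|^2\ge\frac{(\nabla^2V\delta_x,\phi_x)^2}{\|R\phi_x\|^2}\ge c^{-1}(T-t)^2d(x)^2 .$$

Choose $\Psi\in C^2(\mathbb R)$ with $\Psi''\ge\chi_{[\bar p-\epsilon,\bar p+\epsilon]}$ and $|\Psi'|\le2\epsilon$. Itô's formula and $X_0=-\mathbb E\int_0^Tb_t\,dt$ yield

$$\frac12\,\mathbb E\int_0^T\Psi''(X_t)\,d\langle X\rangle_t\le4\epsilon\,\mathbb E\int_0^T|b_t|\,dt.$$

We integrate over $x\in\omega$. Young's convolution inequality, applied to each eigenmode in the formula after (2.5), gives

$$\|Ap_J\|_Y\le\|y_J-z_J\|_Y\le c\,\big(1+\|z_J\|_{L^2(0,T;H)}\big).$$

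This bounds the part of the integral in (2.13), with $p_J$ in place of $p$, on which (2.7) holds. Since $\epsilon_J\to0$, the claim follows. $\square$

**Remark 2.6.** The power of $\epsilon$ is optimal. If $z$ is bounded, then $\mathbb E|y-z|$ is bounded, so $\mathbb E|p(t,x)|\le C(T-t)$ with $C$ independent of $g$. Markov's inequality on the set $\{T-t\le\epsilon/(2C)\}$ shows that $\mu\{|p|\le\epsilon\}$ is at least a fixed multiple of $\epsilon$ for $\epsilon\le1$. Hence (1.2) fails for every $\kappa>1$.

**Corollary 2.7.** *Let Assumptions 1 and 2 hold.*

1. *The solution $u_0$ of (P) is bang-bang, and (1.2) holds for every $\kappa<1$. It holds with $\kappa=1$ on $\Omega\times(0,T')\times\omega'$ whenever $T'<T$ and $\omega'\subset\omega$ has positive distance from $\partial G$.*
2. *Let $\mathcal C\subset\mathbb R$ be finite and nonempty, and let $g_0:\mathcal C\to\mathbb R$. The minimization of $\mathcal J(u)+\int_Dg_0(u)\,d\mu$ over $\mathcal C$-valued controls has a unique solution, which equals the solution of the convexified problem.*

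*Proof.* The first part follows from Theorem 2.5 and (1.5).

For the second part, let $g$ be the convex envelope of $g_0$. It is piecewise affine with finitely many slopes. By (2.12), $-p$ differs from all of these slopes almost everywhere. So $-p\in\partial g(u)$ forces $u$ to be a breakpoint or an endpoint of the domain of $g$. At these points $u\in\mathcal C$ and $g(u)=g_0(u)$. Since $g\le g_0$ and $(\mathrm P_g)$ is uniquely solvable, the claim follows. $\square$

In particular, the convexification used in multi-bang control [4] is exact for (1.1).

## 3 Robust discretization error estimates

Let $X_h\subset L^\infty(G)$, $0<h\le1$, be finite-dimensional spaces with $L^2$-projections $P_h$. Let $A_h$ be symmetric and positive definite on $X_h$. We define $S_h$ and $w_h$ like $S$ and $w$, with $E(t)$ replaced by $E_h(t):=e^{-tA_h}P_h$.

The discrete problem is to minimize

$$\frac12\|S_hu+w_h-z\|_Y^2+\frac\alpha2\|u\|_{L^2(D)}^2 \tag{$\mathrm P_{\alpha,h}$}$$

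over $U_{ad}$. By $u_{\alpha,h}$ we denote any of its solutions.

**Assumption 3.** The target $z$ is bounded. There is $m\ge0$ such that for $0<t\le2T$

$$\|E_h(t)\|_{L^2\to L^\infty}\le c\,L_h^m\,t^{-n/4},\qquad\|E(t)-E_h(t)\|_{L^\infty\to L^\infty}\le c\,L_h^m\min(1,h^2/t).$$

This assumption does not involve the solutions of the control problems. It is verified in Section 5. As the adjoint states are unbounded, the results of [18] do not apply directly. We use the following substitute.

**Lemma 3.1.** *Let $\alpha\ge0$, $\epsilon>0$, $\tilde u\in U_{ad}$ and $v:=\tilde u-u_\alpha$. Let $f\ge0$ satisfy $\int_D(f-\epsilon)_+\,d\mu\le\epsilon^2$ and*

$$(\alpha u_\alpha+p_\alpha,v)_D+\alpha\|v\|_{L^2(D)}^2\le\int_Df|v|\,d\mu. \tag{3.1}$$

*Then $\|v\|_{L^1(D)}\le c\,\epsilon L_\epsilon^{N+1}$ and $\int_Df|v|\,d\mu\le c\,\epsilon^2L_\epsilon^{N+1}$, with $c$ independent of $\alpha$ and $\epsilon$.*

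*Proof.* By (1.5) and $|v|\le2K$,

$$(\alpha u_\alpha+p_\alpha)v=|\alpha u_\alpha+p_\alpha|\,|v|\ge\frac{|p_\alpha|-K\alpha}{2K}\,v^2 .$$

Moreover, $\int_Df|v|\,d\mu\le\epsilon\|v\|_{L^1(D)}+2K\epsilon^2$. Hence (3.1) implies

$$\int_D(\epsilon+|p_\alpha|)\,v^2\,d\mu\le c\,\big(\epsilon\|v\|_{L^1(D)}+\epsilon^2\big).$$

Summing (2.12) over the dyadic levels between $\epsilon$ and $1$ gives $\int_D(\epsilon+|p_\alpha|)^{-1}d\mu\le c\,L_\epsilon^{N+1}$. By the Cauchy–Schwarz inequality,

$$\|v\|_{L^1(D)}^2\le c\,L_\epsilon^{N+1}\big(\epsilon\|v\|_{L^1(D)}+\epsilon^2\big).$$

Both claims follow. $\square$

Next we estimate the consistency error

$$f_{\alpha,h}:=\big|p_\alpha-S_h^*(S_hu_\alpha+w_h-z)\big| .$$

**Lemma 3.2.** *Let Assumption 3 hold. There is $C>0$, independent of $\alpha$ and $h$, such that $\delta(h):=C\,h^2L_h^{2m+1}$ satisfies*

$$\|S-S_h\|_{L^2(D)\to Y}\le\delta(h),\qquad\int_D\big(f_{\alpha,h}-\delta(h)\big)_+\,d\mu\le\delta(h)^2 .$$

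*Proof.* The operator $F(t):=E(t)-E_h(t)$ is self-adjoint. By duality and interpolation, its bound from Assumption 3 holds in every $L^r(G)$. Integrating in time shows that $S-S_h$ and $S^*-S_h^*$ have norm at most $c\,h^2L_h^{m+1}$, both in $L^2$ and in $L^\infty$. The norm of $S_h^*$ in $L^\infty$ is at most $c\,L_h^m$. Thus

$$\|S^*(Su_\alpha-z)-S_h^*(S_hu_\alpha-z)\|_{L^\infty(D)}\le c\,h^2L_h^{2m+1}. \tag{3.2}$$

It remains to treat the noise. The semigroup property gives, on $\omega$,

$$(S^*w-S_h^*w_h)(t)=\frac12\int_0^t\Big(\int_{t-r}^{2T-t-r}F(s)\,ds\Big)B\,dW(r).$$

By interpolation, $\|E_h(s)\|_{L^q\to L^\infty}\le c\,L_h^ms^{-\vartheta}$. The identity $F(2s)=F(s)E(s)+E_h(s)F(s)$ then yields

$$\|F(s)B\|_{L^2\to L^\infty}\le c\,h^2L_h^{2m}s^{-1-\vartheta}.$$

Consequently, $(S^*w-S_h^*w_h)(t,x)$ is a centered Gaussian variable with variance at most

$$c\,h^4L_h^{4m}\int_0^Tr^{-2\vartheta}dr=:\sigma_h^2 .$$

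The integral is finite since $\vartheta<1/2$. Every such variable $\zeta$ satisfies

$$\mathbb E\,(|\zeta|-2L_h\sigma_h)_+\le c\,\sigma_he^{-2L_h^2}\le c\,\sigma_hh^4 .$$

Together with (3.2), this proves the claim for large $C$. $\square$

**Theorem 3.3.** *Let Assumptions 1–3 hold, and set $M:=N+2m+2$. Then*

$$\|u_\alpha-u_{\alpha,h}\|_{L^1(D)}+\|S(u_\alpha-u_{\alpha,h})\|_Y\le c\,h^2L_h^M$$

*for all $\alpha\ge0$ and $h\in(0,1]$, with $c$ independent of $\alpha$ and $h$.*

*Proof.* Let $v:=u_{\alpha,h}-u_\alpha$. The discrete optimality condition, tested with $u_\alpha$, reads

$$\big(\alpha u_{\alpha,h}+S_h^*(S_hu_{\alpha,h}+w_h-z),\,v\big)_D\le0.$$

Rearranging gives

$$(\alpha u_\alpha+p_\alpha,v)_D+\alpha\|v\|_{L^2(D)}^2+\|S_hv\|_Y^2\le\int_Df_{\alpha,h}|v|\,d\mu.$$

All terms on the left are nonnegative. Lemma 3.1 with $\epsilon=\delta(h)$ bounds $\|v\|_{L^1(D)}$ and $\|S_hv\|_Y$ as claimed, because $L_{\delta(h)}\le c\,L_h$. Finally, $\|Sv\|_Y\le\|S_hv\|_Y+c\,\delta(h)$. $\square$

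The term $S(u_\alpha-u_{\alpha,h})$ is the state error caused by applying the discrete control to (1.1). We do not claim second order for the discrete state itself, which contains the rough error $w-w_h$.

## 4 A-priori regularization parameter choice

We first determine the order of the regularization error.

**Proposition 4.1.** *Let Assumptions 1 and 2 hold, and let $0<\alpha\le1$. Then*

$$\|u_0-u_\alpha\|_{L^1(D)}+\|S(u_0-u_\alpha)\|_Y\le c\,\alpha L_\alpha^{N+1}.$$

*If $z$ is bounded and $u_a<0<u_b$, then also $\|u_0-u_\alpha\|_{L^1(D)}\ge c'\alpha$, with $c'>0$ independent of $\alpha$.*

*Proof.* For $v:=u_\alpha-u_0$, inequality (1.5) gives

$$(p_0,v)_D+\|Sv\|_Y^2\le K\alpha\|v\|_{L^1(D)}.$$

Lemma 3.1, applied at $u_0$ with $f=\epsilon=K\alpha$, proves the upper bound.

For the lower bound, let $b:=\min(-u_a,u_b)$. On the set $\{|p_\alpha|\le\alpha b/2\}$ we have $|u_\alpha|\le b/2$, while $|u_0|\ge b$ by Corollary 2.7. By Remark 2.6, the measure of this set is at least a fixed multiple of $\alpha$. $\square$

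The rule of [18] can now be justified with no assumption on the solution.

**Theorem 4.2.** *Let Assumptions 1–3 hold, and choose $0\le\alpha(h)\le h^2$. Then for all $h\in(0,1]$*

$$\|u_0-u_{\alpha(h),h}\|_{L^1(D)}\le c\,h^2L_h^M,\qquad 0\le\mathcal J(u_{\alpha(h),h})-\mathcal J(u_0)\le c\,h^4L_h^{2M}.$$

*Proof.* Let $v:=u_{\alpha(h),h}-u_0$. Testing the discrete optimality condition with $u_0$ gives

$$(p_0,v)_D+\|S_hv\|_Y^2\le\int_D(f_{0,h}+Kh^2)\,|v|\,d\mu.$$

We apply Lemma 3.1 at $u_0$ with $\epsilon=\delta(h)+Kh^2$. This proves the first estimate, and it bounds $(p_0,v)_D+\|S_hv\|_Y^2$ by $c\,h^4L_h^{2M}$. The second estimate follows from Lemma 3.2 and the identity $\mathcal J(u_0+v)-\mathcal J(u_0)=(p_0,v)_D+\frac12\|Sv\|_Y^2$. $\square$

If $u_a<0<u_b$, Theorem 3.3 and Proposition 4.1 give

$$\|u_0-u_{\alpha,h}\|_{L^1(D)}\ge c'\alpha-c\,h^2L_h^M\qquad(0<\alpha\le1).$$

So, up to logarithms, $\alpha=h^2$ is the largest parameter that preserves second order, and this holds for every bounded target.

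## 5 Application to linear finite elements

Let $G\subset\mathbb R^2$ be convex with smooth boundary. Let $X_h$ consist of the continuous piecewise linear functions on a quasi-uniform triangulation of an inscribed polygon that vanish outside this polygon. Let $A_h$ be the discrete Laplacian. The following estimates are known, see [15, Chapter 6]:

$$\|E_h(t)\|_{L^\infty\to L^\infty}\le c\,L_h,\qquad\|E(t)-E_h(t)\|_{L^\infty\to L^\infty}\le c\,h^2L_h^2\,t^{-1},$$

$$\|v_h\|_{L^\infty(G)}\le c\,L_h^{1/2}\|\nabla v_h\|\qquad(v_h\in X_h).$$

Since $\|\nabla E_h(t)v\|\le t^{-1/2}\|v\|$, Assumption 3 holds with $m=2$ for every bounded target. Theorems 3.3 and 4.2 therefore apply to the standard Galerkin scheme with $\omega=G$ and $B=\sigma A^{-\gamma/2}$, for all $\sigma>0$ and $0<\gamma<1$.

## 6 Conclusion

For the linear heat equation with noise satisfying Assumption 2, the measure condition holds for every deterministic target, with the optimal exponent up to logarithms. For bounded targets, this leads to second-order estimates of the control error, up to logarithms and uniformly in $\alpha$, and it justifies the choice $\alpha=h^2$.

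The constants deteriorate as the noise intensity tends to zero, as the deterministic example in the introduction shows they must. The proof uses $\gamma<1$ in Lemmas 2.2–2.4, so it does not cover trace-class noise for $n\ge2$. Smoother noise, semilinear equations and the discretization in time are not treated here.
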